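# Discovering Optimal String Patterns in Near-Optimal Time and Linear Space for Every Proximity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discovery of rules $(\alpha,k,\beta)\Rightarrow C$, which predict a property $C$ for any text in which a word $\beta$ starts at most $k$ letters after the start of a word $\alpha$. For $m$ documents of total length $n$, Arimura, Wataki, Fujino and Arikawa find the frequent rules of highest confidence in time $O(\max\{k,m\}n^2)$ and space $O(kn)$, and in time $O(kn\log^3 n)$ if the texts are random. We give a deterministic algorithm that takes time $O(kn\log(2n/k))$ and space $O(n)$ in the worst case, for every $1\le k<n$. Listing all optimal canonical patterns costs constant additional time per pattern. The same bounds hold for empirical error minimization, and any convex score can be maximized with two more logarithmic factors in the time. Under the Strong Exponential Time Hypothesis, time $O((kn)^{1-\varepsilon})$ is impossible, even over four letters and with $k$ restricted to any fixed polynomial rate of growth in $n$.

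## 1 Introduction

In collections of web pages or genetic sequences, a class of texts is often characterized by two words that occur close together. Arimura, Wataki, Fujino and Arikawa [2] expressed such signals by *$k$-proximity two-words association patterns*. For instance,

$$(\texttt{TTGACA},\ 25,\ \texttt{TATAAT})\Rightarrow C$$

predicts $C$ whenever `TATAAT` starts within 25 letters after the start of `TTGACA`. The *optimized confidence pattern problem* asks for the most reliable rule of this form among those that match enough positive documents.

The main theorem of [2] solves this problem in time $O(\max\{k,m\}n^2)$ and space $O(kn)$. A second bound there is $O(kd^2n\log n)$, where $d$ is the height of the suffix tree. This height is logarithmic for random texts, but it can be linear for repetitive ones. Arimura, Arikawa and Shimozono [1] extended the method to more words, again with an almost linear bound for random texts. Bannai *et al.* [3] found optimal Boolean pairs of subwords in worst-case time $O(n^2)$. Inenaga *et al.* [10] obtained time $O(n^2)$ and space $O(n)$ for a closely related class of pairs with bounded distance, under general scores. We know of no published subquadratic worst-case bound.

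In this paper the proximity is part of the input, and nothing is assumed about the texts. Our bounds compare with the earlier ones as follows.

| | Time | Space |
|---|---|---|
| Arimura *et al.* [2, Theorem 2] | $O(\max\{k,m\}n^2)$ | $O(kn)$ |
| Arimura *et al.* [2, Theorem 3] | $O(kd^2n\log n)$ | $O(kn)$ |
| Inenaga *et al.* [10] | $O(n^2)$ | $O(n)$ |
| Theorem 1 | $O(kn\log(2n/k))$ | $O(n)$ |
| Theorem 4 (conditional lower bound) | $(kn)^{1-o(1)}$ | |

Our time bound is always $O(n^2)$. It is smaller by a factor of at least $\log^2 n$ than the bound of [2] for random texts.

No algorithm that evaluates the candidates one by one can reach this bound, even if it identifies patterns that match the same documents. To see this, take a string of $k$ distinct letters, and form $k$ documents by replacing one letter at a time by a new symbol. Choosing $\alpha$ in the first half and $\beta$ in the second gives $\Omega(k^4)=\Omega(n^2)$ different sets of matched documents, whereas $kn=n^{3/2}$.

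In Section 3 we therefore build a compressed description of all frequent patterns. We start from a recursion of Gawrychowski, Mozes and Weimann [7], designed for minimum cuts. It combines heavy paths, biased divide and conquer, and induced subtrees to optimize an additive cost over pairs of subtrees. Our objective differs from theirs in three ways.

1. A document counts once however often it is matched. For this we use an incremental form of Hui's counting technique [9].
2. The minimum support makes the set of admissible patterns change during the recursion. Our main new step, Lemma 5, shows that this enlarges the compressed trees only by a constant factor.
3. The confidence is a ratio. We divide the work into independent groups of cost $O(n)$ each and apply the maximum-finding bound of Gao *et al.* [6]. This avoids both randomization and the extra logarithm of a binary search, and it also gives linear space.

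Section 4 modifies the algorithm for convex scores and for gaps measured from the end of the first word. Section 5 treats empirical error minimization. Section 6 proves the lower bound; Oliveira *et al.* [13] recently proved a quadratic conditional lower bound for a different problem, on motif pairs in networks. Section 7 concludes.

## 2 Preliminaries

### 2.1 Texts and patterns

A *sample* is a set $S=\{s_1,\dots,s_m\}$ of nonempty strings, called *documents*, of total length $n\ge2$. We number their positions consecutively by $[1..n]$, and $doc(p)$ is the document containing position $p$. A word *occurs* at $p$ if it is a prefix of the suffix of $doc(p)$ starting at $p$. A *pattern* $(\alpha,k,\beta)$ *matches* a document if $\alpha$ and $\beta$ occur at positions $p$ and $q$ of that document with $0\le q-p\le k$. We may assume $0\le k<n$.

We use a RAM with $\Theta(\log n)$-bit words, and letters are integers bounded by a polynomial in $n$. Logarithms are binary. Throughout, let

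$$K=k+1,\qquad \Lambda=\log(2n/K),\qquad R=K\Lambda .$$

Our target time is $O(nR)$. Note that $1\le R\le 2n$ and $\log n\le K+\Lambda\le 2R$.

### 2.2 Data mining problem

An objective condition $C:S\to\{0,1\}$ divides $S$ into $m_1$ positive and $m_0$ negative documents. A pattern has *count vector* $(x,y)$ if it matches $x$ positive and $y$ negative documents. Given a minimum support $\sigma$, put $\tau=\lceil\sigma m\rceil$. A pattern is *frequent* if $x\ge\tau$.

**Definition 1 (Optimized Confidence Pattern Problem).** Given $S,C,k$ and $0<\sigma\le1$, find a frequent pattern of proximity $k$ that maximizes $x/(x+y)$, or report that none is frequent.

Excluding $\sigma=0$ loses nothing. If some pattern matches a positive document, then $\sigma=0$ and $\sigma=1/m$ have the same optimal patterns, and otherwise every confidence is zero.

**Definition 2 (Empirical Error Minimization Problem).** Given $S,C,k$, find a pattern of proximity $k$ that minimizes $m_1-x+y$.

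### 2.3 Suffix trees

Let $T$ be the compact trie of all suffixes of the documents. Its nodes are the root, the branching points and the ends of suffixes, so it has at most $2n$ nodes. A node $v$ spells $Word(v)$, and $loc(p)$ is the node that spells the suffix starting at $p$. Every node counts as its own ancestor and descendant. The occurrences of $Word(v)$ form the set

$$L(v)=\{p : loc(p)\text{ is a descendant of }v\}.$$

We *rank* the positions by the preorder of their nodes, breaking ties arbitrarily. Each $L(v)$ is then an interval of ranks. The tree, these intervals, and a structure for constant-time lowest common ancestor (LCA) queries can be built in time $O(n)$ [4, 8].

A pair of nodes $(u,v)$ represents the *canonical* pattern $(Word(u),k,Word(v))$, and we output patterns in this form. A subword has the same occurrences as the word of the first node at or below its end in the trie. Hence, as in [2], we have the following.

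**Lemma 1.** *Every pattern that matches some document has the same count vector as a canonical pattern.*

### 2.4 Threshold queries

The next bound is due to Gao *et al.* [6], who state it for unary predicates. We need the predicates to be thresholds, so we include a known stack argument.

**Lemma 2.** *The maximum of unknown integers $X_1,\dots,X_r\in[0..2^\ell-1]$ can be found deterministically with $O(r+\ell)$ queries of the form "$X_i\ge\theta$?" and $O(r+\ell)$ further time.*

*Proof.* We maintain a dyadic interval $J$ that contains the maximum, and a set $E$ of indices that contains a maximizer. While $|J|>1$, we run the following round.

The round uses an initially empty stack $(i_1,J_1),\dots,(i_h,J_h)$, where $J_0=J$, each $J_a$ is a half of $J_{a-1}$, and $X_{i_a}\in J_a$. To *clear with $i$* is to pop entries while $X_i>\max J_h$. This never pops a maximizer, and the condition fails when $h=0$.

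First, for each $i\in E$, clear with $i$. If then $X_i\ge\min J_h$ and $|J_h|>1$, push $i$ with the half of $J_h$ that contains $X_i$. Otherwise drop $i$. A dropped index is not a maximizer or has the same value as the top entry. So after this pass the stack contains a maximizer.

Second, go up the stack from the bottom and clear with each index still on it. Popping never decreases $\max J_h$, so afterwards all values on the stack are at most $\max J_h$. Since $X_{i_h}\in J_h$, the maximum lies in $J_h$. Set $J:=J_h$ and $E:=\{i_1,\dots,i_h\}$.

A round costs $O(|E|)$. If it leaves $h\ge1$ indices, it has halved $J$ exactly $h$ times. The sizes of $E$ therefore sum to at most $r+\ell$. □

## 3 The Mining Algorithm

Figure 1 shows the algorithm. It divides the choices of the first word into $O(R)$ groups. For each group it describes the frequent patterns by $O(n)$ objects called *tiles*. Tiles are recomputed whenever they are needed, so those of only one group are in memory at a time.

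```
Procedure: Find_By_Tiles
Given:  a sample S, an objective condition C, a proximity k, a minimum support σ.
Output: the canonical frequent patterns of maximum confidence.
begin
1  Build T and divide its nodes into O(R) groups (Lemma 7);
2  Discard the groups without tiles, and stop if none remains;
3  Compute θ* := ⌊m²·(maximum confidence)⌋ by Lemma 2, answering the query
     for a group G and a threshold θ by maximizing m²x − θ(x+y) over its tiles;
4  Find a frequent pattern whose vector (x*,y*) has m²x* ≥ θ*(x*+y*);
5  Foreach group G do
6    Output the patterns in the tiles of G with y*·x − x*·y = 0;
end
```

**Fig. 1.** The algorithm for the optimized confidence pattern problem

### 3.1 Counting documents along a chain

For a node $u$, let

$$Q(u)=\{q : 0\le q-p\le k\text{ and }doc(q)=doc(p)\text{ for some }p\in L(u)\}.$$

The pattern $(u,v)$ matches exactly the documents that meet $Q(u)\cap L(v)$.

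A *chain* is a sequence of nodes $u_1,\dots,u_t$ in which $u_{h+1}$ is the parent of $u_h$. Fix a chain, and put $Q_0=\emptyset$ and $Q_h=Q(u_h)$. Then $Q_0\subseteq Q_1\subseteq\dots\subseteq Q_t$. We call the index $h$ a *time*. The *birth time* of $q\in Q_t$ is the least $h$ with $q\in Q_h$.

Let $c_h(v)=(x_h(v),y_h(v))$ count the positive and negative documents that meet $Q_h\cap L(v)$. Both coordinates are nondecreasing in $h$, and nondecreasing as $v$ moves toward the root.

Order $Q_t$ by birth time, breaking ties by position; "earlier" refers to this order. Let $e(q)=(1,0)$ if $doc(q)$ is positive, and $e(q)=(0,1)$ otherwise. Let $a(q)$ be the lowest ancestor $v$ of $loc(q)$ such that $L(v)$ contains an earlier position of $Q_t$ from $doc(q)$. We put a *charge* $e(q)$ on $loc(q)$, and a charge $-e(q)$ on $a(q)$ if that node exists. Both charges have the birth time of $q$.

**Lemma 3.** *The vector $c_h(v)$ is the sum of the charges in the subtree of $v$ with birth time at most $h$. Given $Q_t$ in rank order with its birth times, all charges can be computed in time $O(1+|Q_t|)$.*

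*Proof.* The charges of $q$ contribute $e(q)$ to the subtree of $v$ if $q$ is the earliest position of its document in $Q_t\cap L(v)$, and zero otherwise. Since $Q_h$ is an initial segment of the order, the first claim follows.

For the second, distribute $Q_t$ stably among the documents, using one reusable array of $m$ lists. In each list, two stack scans find the nearest earlier position on either side of every $q$. Each $L(v)$ is an interval of ranks, so $a(q)$ is the lower of the LCAs of $loc(q)$ with the nodes of these at most two positions. □

### 3.2 Compressing the frequent patterns into tiles

Let $I=[i..j]\subseteq[0..t]$. The positions of $Q_j\setminus Q_i$ and their charges are *active* for $I$. Let $N_I$ be the number of active positions. Let $T_I$ be the union of the paths from their nodes $loc(q)$ to the root. Equivalently, $T_I$ consists of the nodes whose subtree contains an active charge.

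The *key* of $v\in T_I$ is

$$key_I(v)=\begin{cases}\textit{never}&\text{if }x_j(v)<\tau,\\ x_i(v)&\text{if }x_i(v)<\tau\le x_j(v),\\ \textit{always}&\text{if }\tau\le x_i(v).\end{cases}$$

In the middle case, $v$ is *undecided*. A node $v\in T_I$ is *joined* to its child $v'$ if

- (i) $v'$ is the only child of $v$ in $T_I$,
- (ii) $v$ carries no active charge, and
- (iii) $key_I(v)=key_I(v')$.

The joined edges partition $T_I$ into vertical paths, the *$I$-blocks*. We write $bot(B)$ for the lowest node of a block $B$. All active charges of $B$ lie on $bot(B)$, and all child blocks of $B$ are attached there.

**Lemma 4.** *Let $B$ be an $I$-block.*

1. *For $v\in B$, the offset $\delta_B(v)=c_h(v)-c_h(bot(B))$ is the same for all $h\in I$.*
2. *For each $h\in I$, the inequality $x_h(v)\ge\tau$ holds for all $v\in B$ or for none.*
3. *For each interval $I'\subseteq I$, the block $B$ is disjoint from $T_{I'}$ or contained in one $I'$-block.*

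*Proof.* It suffices to consider a node $v$ joined to $v'$. By (i) and (ii), their subtrees contain the same active charges. By Lemma 3, $c_h(v)-c_h(v')$ is constant on $I$, which proves the first claim.

If their common key is *never* or *always*, the second claim is immediate. Otherwise $x_i(v)=x_i(v')$, so $x_h(v)=x_h(v')$ throughout $I$, and it follows again.

The two subtrees also contain the same charges active for $I'$. Thus both nodes or neither belong to $T_{I'}$. If both do, (i) and (ii) still hold for $I'$. So does (iii), since either both keep the key *never* or *always*, or their $x$-values agree throughout $I$. □

Condition (iii) lets us enforce the minimum support block by block. It may cut a single path of $T_I$ into many blocks, but the total number of cuts is small.

**Lemma 5.** *There are at most $10N_I$ $I$-blocks.*

*Proof.* Write $N=N_I$. At most $2N$ nodes carry an active charge, and at most $N$ nodes have two or more children in $T_I$. Every leaf of $T_I$ carries an active charge. Conditions (i) and (ii) alone therefore give at most $3N$ paths.

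Going up such a path, we meet first the nodes with key *never*, then the undecided nodes, and then the nodes with key *always*. Separating these three kinds takes at most $6N$ cuts in total.

Each remaining cut is an edge from an undecided node $v'$ to its undecided parent $v$ with $x_i(v')<x_i(v)<\tau$. Call an undecided node *minimal* if it has no undecided proper descendant. Assign the edge to any minimal descendant $v_0$ of $v'$.

The edges assigned to $v_0$ lie on its path to the root, along which $x_i$ is nondecreasing. At their upper ends, $x_i$ takes distinct integer values strictly between $x_i(v_0)$ and $\tau$. Their number is thus less than

$$\tau-x_i(v_0)\ \le\ x_j(v_0)-x_i(v_0)\ \le\ |L(v_0)\cap(Q_j\setminus Q_i)|.$$

No minimal node is an ancestor of another, so their sets $L(v_0)$ are disjoint. Hence there are at most $N$ remaining cuts. □

We store blocks as *records*. The $[0..t]$-blocks are *atoms*. All their offsets are zero, because $c_0=0$, and an atom is stored by its lowest node and its number of nodes. Any other record lists earlier records $B_1,\dots,B_r$, with $r\ge2$, whose concatenation from bottom to top is the block $B$. It also stores *shifts* $d_1,\dots,d_r$ such that

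$$\delta_B(v)=d_a+\delta_{B_a}(v)\qquad(v\in B_a).\tag{1}$$

A *tile* is a triple $(I,B,c)$ of an interval $I\subseteq[1..t]$, a record $B$ and a vector $c$, such that for all $h\in I$ and $v\in B$ the pattern $(u_h,v)$ is frequent and has count vector $c+\delta_B(v)$. The tile *covers* these patterns. A *tiling* of the chain is a set of tiles, with their records, that covers no pattern twice and covers every frequent pattern $(u_h,v)$ with a nonzero count vector.

**Lemma 6.** *Let $w_1,\dots,w_t$ be positive integers with sum $W$, such that $|Q_h\setminus Q_{h-1}|\le Kw_h$ for $h\ge2$. Define the cost of the chain by*

$$\gamma=K\sum_{h=1}^t w_h\bigl(1+\lfloor\log(W/w_h)\rfloor\bigr).$$

*Given $Q_t$ in rank order with its birth times, a tiling can be computed in time $O(|Q_t|+\gamma)$ for any $\tau\ge0$. Its records are nested to depth $O(\log 2W)$.*

*Proof.* The *state* of $I=[i..j]$ is the tree of $I$-blocks. Each block $B$ holds its record, its active charges and the vector $c_i(bot(B))$.

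*Initial state.* For $I=[0..t]$, conditions (i) and (ii) imply (iii), because they give $c_h(v)=c_h(v')$ for all $h$. The lowest nodes of the atoms are therefore the nodes $loc(q)$ for $q\in Q_t$, together with the LCAs of those consecutive in rank order. The usual stack construction of an induced subtree (see [7]) and Lemma 3 give this state in time $O(1+|Q_t|)$.

*Passing from $I$ to $I'=[i'..j']\subseteq I$.* One bottom-up pass over the state of $I$ computes, for every block $B$, the vectors $c_{i'}(bot(B))$ and $c_{j'}(bot(B))$, and whether $B$ meets $T_{I'}$.

If $B$ does not meet $T_{I'}$, the count vectors of its nodes are constant on $I'$. If moreover $x_{i'}(bot(B))\ge\tau$, we emit $(I',B,c_{i'}(bot(B)))$. This is a tile by Lemma 4.

By the same lemma, each of the other blocks lies within one $I'$-block. So we obtain the $I'$-blocks by testing (i)–(iii) between adjacent old blocks, reading each key at the lowest node. We create a record for every concatenation of two or more blocks, with shifts $d_a=c_{i'}(bot(B_a))-c_{i'}(bot(B_1))$. An unchanged block keeps its record. The state of $I$ is left intact, and by Lemma 5 the step takes time $O(1+N_I)$.

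*Recursion.* First pass from $[0..t]$ to $[1..t]$, in time $O(1+|Q_t|)$. Write $w(I)=\sum_{h\in I}w_h$. At an interval $I=[i..j]$ with $1\le i<j$, scan for an $h\in I$ such that $[i..h-1]$ and $[h+1..j]$ each have weight at most $w(I)/2$. Pass to each nonempty interval among $[i..h-1]$, $[h..h]$ and $[h+1..j]$, and recurse.

Since $N_I\le Kw(I)$, the work at $I$ is $O(Kw(I))$. A time $h$ belongs to at most $2+\lfloor\log(W/w_h)\rfloor$ intervals of the recursion. This gives the time bound. Each level of the recursion adds at most one level of nesting to the records.

*Correctness.* If $c_h(v)\neq0$, then $v\in T_{[0..t]}$. Fix any $h\ge1$ and $v\in T_{[0..t]}$. Along the intervals leading from $[0..t]$ to $[h..h]$, the trees $T_I$ decrease to the empty tree. So $v$ leaves them at exactly one step. That step covers $(u_h,v)$ if and only if this pattern is frequent, and no other step covers it. □

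### 3.3 Dividing the suffix tree into groups

A *group* is a set of chains, and a tiling of a group consists of a tiling of each chain.

**Lemma 7.** *In time $O(n)$, the nodes of $T$ can be partitioned into chains, and the chains into $O(R)$ groups, so that a tiling of any one group can be computed in time and space $O(n)$. The records are nested to depth $O(\log n)$.*

*Proof.* The *items* of a node $u$ are its descendants and the positions in $L(u)$. Let $\mu(u)\le3n$ be their number. On every chain we use the weights $w_h=\mu(u_h)-\mu(u_{h-1})$ for $h\ge2$. They are positive and satisfy the hypothesis of Lemma 6, since each position of $L(u_h)\setminus L(u_{h-1})$ adds at most $K$ positions to $Q_h$.

Put $b=\lceil n/R\rceil$. Since $R\le2n$, we have $b\le3n/R$, and so

$$n/b\le R,\qquad \log 2b\le3\Lambda,\qquad Kb\log 2b\le9n.\tag{2}$$

In particular, a chain with $W\le b$ has cost at most $9n$. Call $u$ *large* if $\mu(u)>b$, and *small* otherwise.

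*Large nodes.* At most $3n/b$ large nodes have no large child, and hence at most $3n/b$ have two or more. Start a chain at each of these nodes, and extend it upward through nodes with exactly one large child. The weights $w_h$ with $h\ge2$ on all these chains count disjoint sets of items, so they sum to at most $3n$.

Now walk up each chain, and start a new chain at $u$ whenever $\mu(u)$ exceeds the value of $\mu$ at the current chain's first node by at least $b$. This makes at most $3n/b$ cuts. We obtain at most $9R$ chains, and with $w_1=1$ each has $W\le b$.

Each of these chains is a group by itself. We compute $Q_1$ by marking $L(u_1)$ and scanning the documents once. We obtain the other birth times by listing the at most $K$ positions contributed by each element of $L(u_t)\setminus L(u_1)$. A scan in rank order then gives the input of Lemma 6. The total time is $O(n+Kb+\gamma)=O(n)$.

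*Small nodes.* Decompose each maximal subtree of small nodes into heavy paths [8], by linking each inner node to a child with the largest $\mu$. These paths are the chains. We take $w_1=\mu(u_1)$, so that $W=\mu(u_t)\le b$.

To bound their total cost, fix an item of such a subtree. It is counted in exactly one weight on each heavy path met on the way from the root of the subtree down to the item. Let these weights be $w^{(1)},\dots,w^{(r)}$ from top to bottom, and let the total weights of the paths be $W^{(1)},\dots,W^{(r)}$. We have $W^{(a+1)}\le W^{(a)}/2$ and $W^{(a+1)}\le w^{(a)}$. Therefore

$$\sum_{a=1}^r\Bigl(1+\log\frac{W^{(a)}}{w^{(a)}}\Bigr)\le r+\log W^{(1)}\le1+2\log b\le6\Lambda .$$

Summing over the items, the total cost is at most $18nR$. Collect the chains greedily, closing a group as soon as its cost reaches $n$. This gives at most $18R+1$ groups, each of cost at most $10n$.

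To tile such a group, generate a triple (chain, rank of $q$, $h$) for each position $p$ that first enters $L(u_h)$ at time $h$, and each $q$ that $p$ contributes. A chain yields at most $KW\le\gamma$ triples, so there are $O(n)$ in all. Radix sort them together, and keep the least $h$ for each chain and each $q$. This gives the inputs of Lemma 6 for all chains of the group in time $O(n)$. Applying that lemma to them also takes time $O(n)$.

The partition itself needs only a constant number of traversals of $T$ and a table of integer logarithms. □

### 3.4 Maximizing the confidence

**Lemma 8.** *Let $f(x,y)=\xi x+\eta y$ have $O(\log n)$-bit integer coefficients. For a group with at least one tile, the maximum of $f$ over the covered patterns, and a pattern attaining it, can be found in time and space $O(n)$. All such patterns can be listed in additional time proportional to their number.*

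*Proof.* Let $M(B)=\max_{v\in B}f(\delta_B(v))$. This is zero for an atom. For any other record, (1) gives $M(B)=\max_a\,(f(d_a)+M(B_a))$. The records have total size $O(n)$, so evaluating them in order of creation takes time $O(n)$. The best value in a tile $(I,B,c)$ is $f(c)+M(B)$.

For listing, keep with each record only the parts that attain its maximum, and bypass a record if only one part remains. From any record we then reach a tree whose inner nodes have at least two children. Its leaves are disjoint atoms, and their union is the set of maximizers in the block. Traverse this tree for every optimal tile $(I,B,c)$ and every $h\in I$. □

**Theorem 1.** *The optimized confidence pattern problem can be solved deterministically in worst-case time*

$$O\Bigl((k+1)\,n\log\frac{2n}{k+1}\Bigr)$$

*and space $O(n)$. If there are $z$ optimal canonical patterns, Find_By_Tiles lists them in additional time $O(z)$ with the same working space.*

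*Proof.* Since $\tau\ge1$, the tilings of the groups cover exactly the frequent canonical patterns, each once. By Lemma 1 it suffices to search these. Lines 1 and 2 take time $O(nR)$.

For a remaining group $G$, let $X_G\in[0..m^2]$ be the maximum of $\lfloor m^2x/(x+y)\rfloor$ over its covered patterns. For an integer $\theta$, we have $X_G\ge\theta$ if and only if the maximum of $m^2x-\theta(x+y)$ over these patterns is nonnegative. By Lemmas 7 and 8, this is decided in time $O(n)$. By Lemma 2, Line 3 finds $\theta^*=\max_GX_G$ with $O(R+\log n)=O(R)$ queries.

Two different confidences are fractions with denominators at most $m$, so they differ by at least $1/m^2$. They therefore give different values of $\lfloor m^2x/(x+y)\rfloor$. Hence the pattern that Line 4 finds, by one more pass over the groups, is optimal.

Every frequent pattern now satisfies $y^*x-x^*y\le0$, with equality exactly when it is optimal. For Lines 5 and 6 we apply Lemma 8 to this function, and list the maximizers of those groups whose maximum is zero. This takes time $O(nR+z)$.

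Besides $T$ and its partition, we store one tiling at a time and $O(R)=O(n)$ words for Lemma 2. □

## 4 Modified algorithm

### 4.1 Convex scores

Information gain, Gini gain and the $\chi^2$ statistic are convex functions of the count vector (see, e.g., [12]). Let $\psi$ be any convex function on the rectangle $[0,m_1]\times[0,m_0]$. We call the integer points of this rectangle *grid points*, and assume that the values of $\psi$ at two grid points can be compared in constant time.

We first extend Lemma 8. As in the dynamic convex hulls of Overmars and van Leeuwen [14], each node of a binary tree stores only the place where one child overtakes the other.

**Lemma 9.** *Let $\xi\in\{-1,1\}$, and let $g(0),\dots,g(m_0)$ be a convex sequence of rationals with $O(\log n)$-bit numerators and denominators. For a group with at least one tile, a covered pattern maximizing $\xi x+g(y)$ can be found in time $O(n\log^2n)$ and space $O(n)$.*

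*Proof.* We first make the records binary. In a record $B=B_1\cdots B_r$, choose a part with at most half of the nodes of $B$ on either side. Treat both sides recursively, and join the at most three results by binary concatenations. The part $B_a$ gets depth at most $2+2\log(|B|/|B_a|)$. These logarithms telescope along nested records, and the nesting depth is $O(\log n)$. So we obtain $O(n)$ binary records of height $O(\log n)$, in time $O(n\log n)$.

Write $\delta_B=(\delta^x_B,\delta^y_B)$. For integers $0\le y\le m_0-\max_{v\in B}\delta^y_B(v)$, define

$$M_B(y)=\max_{v\in B}\ \bigl(\xi\,\delta_B^x(v)+g(y+\delta_B^y(v))\bigr).$$

For an atom, $M_B(y)=g(y)$. If $B$ has lower part $B'$ and upper part $B''$, the latter with shift $(d^x,d^y)$, then

$$M_B(y)=\max\{M_{B'}(y),\ \xi d^x+M_{B''}(y+d^y)\}.\tag{3}$$

Counts are nondecreasing toward the root, so $\delta^y_B(v')\le\delta^y_B(v'')$ for all $v'\in B'$ and $v''\in B''$. By convexity,

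$$g(y+\delta^y_B(v''))-g(y+\delta^y_B(v'))$$

is nondecreasing in $y$. Thus a node $v''$ that is at least as good as every node of $B'$ at some $y$ remains so at every larger $y$. Consequently, the second term of (3) is at least the first on a final segment of the domain, and only there.

Store the start of this segment with $B$. Then $M_B(y)$ and a maximizer can be found by one descent, in time $O(\log n)$. Processing the records bottom-up, we find each segment by binary search in time $O(\log^2n)$. Finally, the best value in a tile $(I,B,(x,y))$ is $\xi x+M_B(y)$. □

**Theorem 2.** *For any such $\psi$ and any $0\le\sigma\le1$, a frequent pattern maximizing $\psi$, if one exists, can be found deterministically in time $O(nR\log^2n)$ and space $O(n)$.*

*Proof.* For fixed $y$, the sequence $\psi(0,y),\dots,\psi(m_1,y)$ is convex. A binary search splits it into two monotone sequences. Thus the values of $\psi$ at the grid points form $O(m)$ implicit sorted lists of length $O(m)$. Let $\theta_1\le\theta_2\le\cdots$ be all these values, with multiplicity.

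Given $i$, we can select a grid point of value $\theta_i$ in time $O(n\log^2n)$ and space $O(m)$ by the standard method (cf. [5]). Break ties consistently, and take the median of the lists' middle elements, weighted by the remaining list lengths. Compute its rank by binary searches. This finds the element sought or discards at least a quarter of the remaining ones.

Next we decide whether a given group covers a pattern with $\psi\ge\theta_i$. Let $F$ be the set of grid points with $\psi<\theta_i$. If $F$ is empty, any tile gives such a pattern. Otherwise, binary searches find the ends of each row of $F$, and from them we compute its convex hull

$$H=\{(x,y): y_0\le y\le y_1,\ g_0(y)\le x\le g_1(y)\}.$$

Since $\psi$ is convex, the grid points in $H$ are exactly those of $F$.

The function $g_0$ is convex and $g_1$ is concave. Their slopes are at most $m$ in absolute value, because the vertices of $H$ are grid points. Extend $g_1$ continuously with slope $m+1$ for $y<y_0$ and slope $-(m+1)$ for $y>y_1$. Extend $g_0$ with the opposite slopes. This preserves concavity and convexity, and it makes $g_1(y)<0$ at every integer $y$ outside $[y_0,y_1]$. A grid point therefore has $\psi\ge\theta_i$ if and only if

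$$x-g_1(y)>0\quad\text{or}\quad -x+g_0(y)>0 .$$

Two applications of Lemma 9 decide whether the group covers such a pattern, and find one if it does.

For each group $G$ with a tile, let $X_G$ be the largest $i$ for which the answer is yes. Lemma 2 finds $\max_GX_G$ with $O(R)$ queries, each taking time $O(n\log^2n)$. One more pass over the groups gives a best covered pattern. If $\tau=0$, we also compare it with a pattern that matches nothing. □

### 4.2 Gaps between the words

In some applications the distance is measured from the end of the first word and has a lower limit too. Let $0\le k_1\le k_2<n$. For nonempty words $\alpha$ and $\beta$, say that $(\alpha,[k_1..k_2],\beta)$ matches a document if the document has a subword $\alpha w\beta$ with $k_1\le|w|\le k_2$.

**Corollary 1.** *Theorems 1 and 2 hold for these patterns, with $k=k_2-k_1$.*

*Proof.* Take the node $u$ from the suffix tree of the reversed documents, so that $L(u)$ is the set of end positions of the first word. Let $Q(u)$ consist of the positions $q$ with $k_1<q-p\le k_2+1$ for some $p\in L(u)$ in the same document. Delete the roots of both trees to exclude empty words. Canonical patterns are now pairs of remaining nodes, one from each tree.

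Sections 3.1 and 3.2 use only the tree of the second word and the nested sets $Q_h$. The partition in Section 3.3 uses only the tree of the first word, and the fact that each $p$ contributes an interval of at most $K$ positions at fixed offsets. These arguments apply unchanged to forests, with $a(q)$ left undefined when it would be the deleted root. The remaining arguments use only the tilings. □

## 5 Agnostic PAC-learning and the empirical error minimization

An algorithm that minimizes the empirical error is an agnostic PAC-learner for any class of polynomial VC-dimension [11]. In this way, [2] obtains a learner for two-words association patterns that takes time $O(kn\log^3n)$ on random samples. The agnostic model allows arbitrary distributions, so it calls for a bound that holds on every sample.

**Theorem 3.** *The empirical error minimization problem can be solved deterministically in worst-case time $O\bigl((k+1)n\log\frac{2n}{k+1}\bigr)$ and space $O(n)$.*

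*Proof.* Minimizing $m_1-x+y$ amounts to maximizing $x-y$. Take $\tau=0$ and apply Lemma 8 to each of the $O(R)$ groups that has a tile. By Lemma 1, every nonzero count vector of a pattern is considered. Compare the best result with a pattern that matches nothing. □

## 6 A Lower Bound

The *orthogonal vectors* problem gives two lists $U$ and $V$, each of $M$ vectors in $\{0,1\}^D$, and asks whether some vector of $U$ is orthogonal to some vector of $V$. The *Orthogonal Vectors Hypothesis* states that for every $\varepsilon>0$ there is a constant $c$ such that no algorithm solves the instances with $D=\lceil c\log M\rceil$ in time $O(M^{2-\varepsilon})$. It follows from the Strong Exponential Time Hypothesis (Williams [15]).

**Theorem 4.** *Fix a rational $0<\kappa\le1$ and any $\varepsilon>0$. Under the Orthogonal Vectors Hypothesis, neither the optimized confidence pattern problem nor the empirical error minimization problem can be solved in time $O((kn)^{1-\varepsilon})$, even over four letters and with $k=\lceil n^\kappa\rceil-1$.*

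*Proof.* Let $D=\lceil c\log M\rceil$, with $M$ sufficiently large. We use the letters `0`, `1`, `#` and `&`. Give the $2M$ list entries distinct binary codewords of length $\ell=\lceil\log 2M\rceil$. Put $g=\lceil M^{2\kappa/(1+\kappa)}\rceil$, and split each list into $\lceil M/g\rceil$ batches of at most $g$ entries.

For every pair of a batch of $U$ and a batch of $V$, write the codewords of the first batch and then those of the second, each followed by `#`. Let $s$ be the concatenation of all these strings. Its length is $O(M^2\ell/g)=O(M^{2/(1+\kappa)}\log M)$.

The two positive documents are $s$ and the copy of $s$ with `&` in place of `#`. Each of the $D+2$ negative documents is a copy of $s$ that retains some codewords and has every letter of the others overwritten by `#`:

- one retains the codewords of $U$;
- one retains the codewords of $V$;
- for each coordinate $i$, one retains the codewords of the vectors with a 1 in coordinate $i$.

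Append runs of `#` of different positive lengths to the negative documents, so that all documents are distinct and the total length is $n=\Theta(M^{2/(1+\kappa)}\log^{3/\kappa}M)$. Then $k=\lceil n^\kappa\rceil-1\ge2g(\ell+1)$ and $kn=M^2\log^{O(1)}M$.

Call a pattern *consistent* if it matches both positive documents and no negative one. We claim that a consistent pattern exists if and only if an orthogonal pair does.

Given an orthogonal pair, take its two codewords as $\alpha$ and $\beta$. They occur within distance $k$ in both positive documents. A binary word of length $\ell$ can occur only as a whole codeword, and no negative document retains both codewords. So the pattern is consistent.

Conversely, let $(\alpha,k,\beta)$ be consistent. Both words occur in both positive documents, so they are binary. Fix a match in $s$. Each nonempty word of the match lies within a codeword, and any negative document that retains these codewords is matched at the same places. Because of the first two negative documents, both words are nonempty, and one codeword belongs to $U$ and the other to $V$. Because of the other $D$ documents, these two vectors have no common 1. This proves the claim.

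A consistent pattern exists exactly when the minimum error is zero. It also exists exactly when the maximum confidence for $\sigma=2/m$ is one. Building the instance and checking a returned pattern take time $O(n)$. An algorithm with time $O((kn)^{1-\varepsilon})$ would thus solve orthogonal vectors in time

$$\bigl(M^{2-2\varepsilon}+M^{2/(1+\kappa)}\bigr)\log^{O(1)}M .$$

Both exponents are below 2 and independent of $c$, contrary to the hypothesis. □

## 7 Conclusion

We showed that two-words association patterns of optimal confidence or minimum error can be found in worst-case time $O(kn\log(2n/k))$ and linear space, without regard to the height of the suffix tree. For polynomially growing $k$, this is optimal up to subpolynomial factors under the Strong Exponential Time Hypothesis. The lower bound does not show that the logarithmic factor is needed, and it says nothing about constant $k$. We have not implemented the algorithm, and its behavior on real text databases remains to be measured.
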